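# A rate barrier for least-squares projection onto localized trial spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider convolution equations on $\mathbf R^n$ whose symbol lies between the powers $-\beta$ and $-\alpha$ of $(1+|\omega|^2)^{1/2}$, where $0\le\alpha<\beta$. The solution lies in the unit ball of $H^\nu$, and the data error has $L^2$-norm at most $\varepsilon$. We prove that on every spatially localized trial space the worst-case error of least-squares projection over this class is at least $c\,\varepsilon^\kappa$, where

$$\kappa=\frac{\nu(\nu+\alpha)}{\nu(\nu+\alpha)+\beta(\nu+\beta)} .$$

This is smaller than the optimal exponent $\nu/(\nu+\beta)$. The bound is attained if $n=1$, and for $n\ge2$ if $\nu(\nu+\alpha)>\beta(n/2-\nu)$. For the dyadic spaces of a given localized scaling function, one operator enforces the bound for every choice of the level. We also find the exact rates of Daubechies wavelets for an operator proposed by Dicken and Maaß.

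## 1. INTRODUCTION

The least-squares projection method for an ill-posed equation

$$Af=g \tag{1.1}$$

takes a trial space $X$ and data $g^\varepsilon$ with $\|g-g^\varepsilon\|_{L^2}\le\varepsilon$. It returns the element $Tg^\varepsilon\in X$ with the smallest residual, that is,

$$\langle ATg^\varepsilon\mid Au\rangle=\langle g^\varepsilon\mid Au\rangle,\qquad\forall u\in X. \tag{1.2}$$

Two properties of $X$ are desirable. It should have a local basis, and it should give the optimal order of convergence for a whole class of operators. Natterer [11] gave conditions under which both can be had. Dicken and Maaß [6, Theorem 3.2] verified them for wavelet spaces and operators with $\|Af\|_{L^2}\asymp\|f\|_{H^{-\alpha}}$.

In [6, Remark 3.1] they separate the two halves of this equivalence. An upper bound on the symbol of a convolution operator defines its *smoothing order* $\alpha$, and a lower bound defines its *smoothing potential* $\beta$. They give an example in which the two differ, and they single out the potential as the quantity that matters. We ask how much of their optimality theorem survives when $\alpha<\beta$.

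Put $w(\omega)=(1+|\omega|^2)^{1/2}$ and $\|f\|_s=\|w^s\hat f\|_{L^2(\mathbf R^n)}$. Fix $0\le\alpha<\beta$ and $\nu>0$. Let $\mathcal A=\mathcal A(\alpha,\beta)$ be the class of operators

$$\widehat{Af}=a\hat f,\qquad a\text{ measurable and even},\qquad w^{-\beta}\le a\le w^{-\alpha}. \tag{1.3}$$

The worst-case error of (1.2) is

$$\mathcal E(A,X,\varepsilon)=\sup\{\|f-Tg^\varepsilon\|_0\ :\ \|f\|_\nu\le1,\ \|Af-g^\varepsilon\|_0\le\varepsilon\}.$$

The optimal order for the class $\mathcal A$ is $\varepsilon^{\nu/(\nu+\beta)}$, and it indeed depends on the potential alone. Least squares attains it on spaces of band-limited functions. We show that it cannot do so on any localized space (Definition 2.2). Let

$$\gamma=\frac{\nu(\nu+\alpha)}{\nu+\beta},\qquad\kappa=\frac{\gamma}{\gamma+\beta}<\frac{\nu}{\nu+\beta}. \tag{1.4}$$

Our main result is

$$\inf_{X\text{ localized}}\ \sup_{A\in\mathcal A}\ \mathcal E(A,X,\varepsilon)\asymp\varepsilon^\kappa,\qquad0<\varepsilon\le1. \tag{1.5}$$

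The lower bound holds for all $n$ and $\nu$. It needs no uniform mesh or refinement equation, and its constant does not depend on how well $X$ is localized. The upper bound holds if $n=1$ or $\nu(\nu+\alpha)>\beta(n/2-\nu)$. All results concern the whole space $\mathbf R^n$.

Seidman [12] showed that least-squares projection can diverge, using a rank-one perturbation of a diagonal operator. Kindermann [10] surveys and extends the known convergence criteria, and also considers two-sided estimates with different exponents. For the class (1.3) and sufficiently regular wavelets of step width $h$, the standard argument bounds the error for exact data by $O(h^{\nu-(\beta-\alpha)})$. It does not tell whether any loss is necessary. We know of no earlier lower bound of the kind (1.5).

Section 2 introduces the trial spaces. Section 3 proves the lower bound and shows that, for a given wavelet, one operator defeats all levels at once. Section 4 proves the upper bound and exhibits a second obstruction for $n\ge2$ and small $\nu$. Section 5 treats the example of Dicken and Maaß.

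## 2. WAVELETS AND LOCALIZED SPACES

We use $\hat f(\omega)=\int f(x)\mathrm e^{-2\pi\mathrm ix\cdot\omega}\,\mathrm dx$ and write $\chi_\eta(x)=\mathrm e^{2\pi\mathrm i\eta\cdot x}$. The letters $c,C$ denote positive constants which do not depend on $A$, $h$ or $\varepsilon$. Since $w\ge1$ has Lipschitz constant 1, we have $w(\omega+\eta)\le(1+|\eta|)\,w(\omega)$.

**Definition 2.1.** A closed subspace $X\ne\{0\}$ of $L^2(\mathbf R^n)$ is a *trial space* if

$$\|u\|_0\le R^\beta\|u\|_{-\beta},\qquad\forall u\in X \tag{2.1}$$

for some finite $R$. The smallest such $R\ge1$ is the *resolution* of $X$.

Nothing is lost by this restriction. If (2.1) fails, then $T$ is unbounded for the symbol $w^{-\beta}$. If it holds, then $T$ is well defined and bounded for every $A\in\mathcal A$. We set

$$B(A,X)=\sup_{f\in H^\nu}\frac{\|f-TAf\|_0}{\|f\|_\nu},\qquad S(A,X)=\|T\|=\sup_{u\in X}\frac{\|u\|_0}{\|Au\|_0}.$$

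Then $B\le1+R^\beta$, and

$$\max\{B,\varepsilon S\}\le\mathcal E\le B+\varepsilon S,\qquad\max_{A\in\mathcal A}S(A,X)=R^\beta. \tag{2.2}$$

**Definition 2.2.** A closed subspace $X$ is *localized* if

$$\mu(\eta):=\sup\{\operatorname{dist}_{L^2}(\chi_\eta u,X)\ :\ u\in X,\ \|u\|_0=1\}\longrightarrow0\qquad\text{as }\eta\to0.$$

Thus a localized space is almost invariant under multiplication by very slowly varying exponentials. No rate is required. The space of all functions with spectrum in a fixed ball is not localized, since there $\mu(\eta)=1$ for all $\eta\ne0$.

**Definition 2.3.** A function $\varphi\in L^2(\mathbf R^n)$ is a *generator* if

$$\xi\longmapsto\Phi(\xi)=(\hat\varphi(\xi+l))_{l\in\mathbf Z^n}$$

is a continuous map from $\mathbf R^n$ to $\ell^2\setminus\{0\}$. For $0<h\le1$ we let $X_h$ be the closed span of the functions $\varphi(\cdot/h-k)$, $k\in\mathbf Z^n$.

The entries of $\Phi(\xi)$ are the Fourier coefficients of the periodization of $\chi_{-\xi}\varphi$. Hence every $\varphi$ with stable shifts and $\sum_k\|\varphi\|_{L^2(k+[0,1]^n)}<\infty$ is a generator. This includes B-splines and the scaling functions of Daubechies and Meyer.

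The spaces $X_h$ can be studied fibre by fibre, as in de Boor, DeVore and Ron [4]. The function $\|\Phi\|$ is periodic and continuous, so $\|\Phi\|\asymp1$. Therefore $u\in X_h$ exactly when $\hat u(\omega)=m(h\omega)\hat\varphi(h\omega)$ with a periodic, locally square integrable $m$. For $\xi\in J=[-1/2,1/2]^n$ write

$$\omega_l=\frac{\xi+l}h,\qquad w_l=w(\omega_l),\qquad a_l=a(\omega_l),\qquad D=\sum_la_l^2|\Phi_l|^2.$$

We have

$$\|Af-Au\|_0^2=h^{-n}\int_J\sum_la_l^2\,|\hat f(\omega_l)-m(\xi)\Phi_l|^2\,\mathrm d\xi .$$

Minimizing for each $\xi$ shows that $TA$ acts on the sequence $y=(\hat f(\omega_l))_l$ by

$$\Pi y=D^{-1}\Big(\sum_la_l^2\,\overline{\Phi_l}\,y_l\Big)\,\Phi. \tag{2.3}$$

Consequently $B(A,X_h)$ and $S(A,X_h)$ are the essential suprema over $J$ of

$$B(\xi)=\sup_y\frac{\|y-\Pi y\|}{\|(w_l^\nu y_l)_l\|}\qquad\text{and}\qquad S(\xi)=\|\Phi\|\,D^{-1/2}. \tag{2.4}$$

We denote the unit sequences in $\ell^2$ by $\mathbf 1_l$.

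**Lemma 2.1.** *(a) Suppose that $X$ has a Riesz basis $\{\varphi_j\}$ whose supports have bounded diameter and bounded overlap. Then $X$ is localized.*

*(b) For every generator, $X_h$ is a localized trial space with resolution $R\asymp1/h$.*

**Proof.** (a) Choose $x_j\in\operatorname{supp}\varphi_j$. For $u=\sum c_j\varphi_j$ put $v=\sum c_j\chi_\eta(x_j)\varphi_j\in X$. Then $|\chi_\eta u-v|^2\le C|\eta|^2\sum|c_j\varphi_j|^2$ pointwise, and integration gives $\mu(\eta)\le C|\eta|$.

(b) The Fourier transform of $\chi_\eta u$ is $m(h\omega-h\eta)\hat\varphi(h\omega-h\eta)$. Comparing it with $m(h\omega-h\eta)\hat\varphi(h\omega)$ gives

$$\mu(\eta)\le C\max_{\xi\in J}\|\Phi(\xi-h\eta)-\Phi(\xi)\|\longrightarrow0.$$

Now take $a=w^{-\beta}$. Since $\Phi(J)$ is compact, a fixed finite set of indices carries at least half of $\|\Phi\|^2$ for all $\xi\in J$. Hence $D\ge ch^{2\beta}$. For $|\xi|\ge1/4$ all $w_l$ are at least $1/(4h)$, so there $D\le Ch^{2\beta}$. By (2.4), $R^\beta\asymp h^{-\beta}$. $\square$

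Part (a) covers multiwavelets and finite elements on irregular meshes, provided their local bases are stable.

## 3. PROJECTION METHODS: THE LOWER BOUND

The operator $TA$ is a projection onto $X$ which is orthogonal for the weight $a^2$. The supremum of the norms of such projections over all diagonal weights is governed by the angles between the range and the coordinate subspaces. See Stewart [13] and, in infinite dimensions, Antezana, Corach, Ruiz and Stojanoff [2]. Our weights are confined by (1.3), so we need an angle of a prescribed size at a suitable frequency. Localization provides it. In this respect the argument resembles the Balian–Low obstructions for shift-invariant spaces [1].

The plan is to cut two notches into the symbol and move them outwards. If functions with spectrum in the notches are poorly approximated by $X$ at the start, the method loses them. Otherwise their approximation must become poor later, and it cannot do so by a jump. At the crossing point the method amplifies other frequencies into the notches.

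We begin with a computation from the geometry of two subspaces (cf. [8]).

**Lemma 3.1.** *Let $V$ be a closed subspace of a Hilbert space, $Q$ the orthogonal projection onto $V^\perp$, and $E$ another orthogonal projection. Let $q=\|QE\|$ and $0<\theta\le1$. If $u\in V$ minimizes $\|(I-E)(f-u)\|^2+\theta^2\|E(f-u)\|^2$, then*

$$\|E(f-u)\|\ge\frac{\|EQf\|}{\theta^2+q^2}.$$

**Proof.** Put $r=f-u$. The normal equation says that $r-(1-\theta^2)Er$ is fixed by $Q$. Since $Qr=Qf$, this reads

$$r-(1-\theta^2)Er=Qf-(1-\theta^2)QEr.$$

Applying $E$ gives $\big(\theta^2+(1-\theta^2)EQE\big)Er=EQf$. Finally, $\|EQE\|=q^2$. $\square$

Fix a trial space $X$ with resolution $R$ and a unit vector $\mathbf e\in\mathbf R^n$. Put

$$t_0=R^{(\nu+\alpha)/(\nu+\beta)},\qquad t_1=6^{1/\beta}R,$$

so that $1\le t_0<t_1$. For $t\in[t_0,t_1]$ define

$$U_t^\pm=\{\omega:|\omega\mp(t+1)\mathbf e|<1\},\qquad U_t=U_t^+\cup U_t^-,\qquad G_t=\{\omega:w(\omega)\le5t_1-t\}.$$

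The balls $U_t^\pm$ are disjoint. On them $t\le w\le4t$, so $U_t\subset G_t$. Outside $G_t$ we have $w\ge t_1$. The set $G_t$ shrinks as the notches move, which will be needed in Lemma 3.3. With $\theta_t=t^{\alpha-\beta}$ let

$$b_t=\begin{cases}w^{-\alpha}&\text{on }G_t\\ w^{-\beta}&\text{elsewhere,}\end{cases}\qquad\qquad a_t=\begin{cases}\theta_tb_t&\text{on }U_t\\ b_t&\text{elsewhere.}\end{cases}$$

Since $w^{-\beta}\le\theta_tw^{-\alpha}$ on $U_t$, the symbol $a_t$ defines an operator $A_t\in\mathcal A$.

Equip $H^{-\beta}$ with the equivalent Hilbert norm $[f]_t=\|b_t\hat f\|_{L^2}$. Then $\|f\|_{-\beta}\le[f]_t\le\|f\|_0$, so $X$ is closed in this space by (2.1). We use the following orthogonal projections with respect to $[\,\cdot\,]_t$:

- $P_t$ is the projection onto $X$, and $Q_t=I-P_t$.
- $E_t^\pm$, $E_t$ and $F_t$ restrict the Fourier transform to $U_t^\pm$, $U_t$ and $G_t$.

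Norms of products of these projections refer to $[\,\cdot\,]_t$. The quantity we follow is

$$q_t=\|Q_tE_t\|.$$

For $f=E_tf$, inequality (2.1) gives

$$\|P_tf\|_0\le R^\beta\big(\|f\|_{-\beta}+\|Q_tf\|_{-\beta}\big)\le R^\beta(\theta_t+q_t)\,[f]_t. \tag{3.1}$$

**Lemma 3.2.** *If $q_t\ge\theta_t/2$, then*

$$B(A_t,X)\ge c\,\max\Big\{t^{-\nu},\ \frac{t^\alpha}{q_tR^{\nu+\alpha}}\Big\},$$

*where $c$ depends only on $\alpha$, $\beta$ and $\nu$.*

**Proof.** We drop the index $t$. Since $\|Av\|_0^2=[(I-E)v]^2+\theta^2[Ev]^2$, Lemma 3.1 applies to $u=TAf$. As $\theta^2+q^2\le5q^2$, every $f\in H^\nu$ satisfies

$$\|f-TAf\|_0\ge t^\alpha\,[E(f-TAf)]\ge\frac{t^\alpha}{5q^2}\,[EQf]. \tag{3.2}$$

First let $f$ run through the range of $E$. There $\|f\|_\nu\le(4t)^{\nu+\alpha}[f]$. Since $\|EQE\|=q^2$, we get $B\ge ct^{-\nu}$.

Next let $f$ run through the range of $F$. There $\|f\|_\nu\le(5t_1)^{\nu+\alpha}[f]$. The second bound follows from (3.2) once we know that $\|EQF\|=\|FQE\|\ge q/2$.

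For $v=Ev$ we have $(I-F)v=0$, hence $(I-F)Qv=-(I-F)Pv$. By (3.1),

$$[(I-F)Qv]\le t_1^{-\beta}\|Pv\|_0\le\frac{\theta+q}6\,[v]\le\frac q2\,[v].$$

Therefore $\|FQE\|\ge\|QE\|-\|(I-F)QE\|\ge q/2$. $\square$

**Lemma 3.3.** *(a) We have $q_{t_1}\ge\theta_{t_1}/2$.*

*(b) If $X$ is localized, then for every sufficiently small $\delta>0$*

$$q_{t+\delta}\le2q_t+\theta_{t_1},\qquad\forall t\in[t_0,t_1-\delta].$$

**Proof.** (a) Take $t=t_1$ and $f=Ef$ with $[f]=1$. By (3.1),

$$1\le[EQf]+[EPf]\le q+t^{-\alpha}\|Pf\|_0\le q+t^{-\alpha}R^\beta(\theta+q).$$

If $q<\theta/2$, the right-hand side is at most $\frac12+\frac32(R/t_1)^\beta=\frac34$. This is impossible.

(b) Let $\eta=\pm\delta\mathbf e$. If $\omega+\eta\in G_{t+\delta}$, then $\omega\in G_t$. If $\omega+\eta\notin G_{t+\delta}$, then $b_{t+\delta}(\omega+\eta)=w(\omega+\eta)^{-\beta}$. In both cases $b_{t+\delta}(\omega+\eta)\le(1+\delta)^\beta b_t(\omega)$, and so

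$$[\chi_\eta v]_{t+\delta}\le(1+\delta)^\beta[v]_t,\qquad\forall v\in H^{-\beta}. \tag{3.3}$$

Let $f'=E_{t+\delta}^\pm f'$ with $[f']_{t+\delta}=1$. Then $f'=\chi_\eta f$ with $f=E_t^\pm f$. Both weights equal $w^{-\alpha}$ on their notches, so $[f]_t\le(1+\delta)^\alpha$. Split

$$f'=\chi_\eta Q_tf+\chi_\eta P_tf.$$

The first term is bounded by (3.3). The $L^2$-distance of the second term from $X$ is at most $\mu(\eta)\|P_tf\|_0\le\mu(\eta)R^\beta[f]_t$. Since $[\,\cdot\,]_{t+\delta}\le\|\cdot\|_0$, we obtain

$$\|Q_{t+\delta}E_{t+\delta}^\pm\|\le(1+\delta)^{2\beta}\big(q_t+R^\beta\mu(\pm\delta\mathbf e)\big).$$

The ranges of $E_{t+\delta}^+$ and $E_{t+\delta}^-$ are orthogonal. Hence $q_{t+\delta}$ is at most $\sqrt2$ times the larger of these two bounds. The claim follows because $\mu(\pm\delta\mathbf e)\to0$. $\square$

These lemmas yield the lower bound in (1.5).

**Theorem 3.1.** *There is a constant $c>0$, depending only on $\alpha$, $\beta$ and $\nu$, with the following property. For every localized trial space $X\subset L^2(\mathbf R^n)$ with resolution $R$ there is an $A\in\mathcal A$ such that*

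$$B(A,X)\ge c\,R^{-\gamma}. \tag{3.4}$$

*Moreover,*

$$\sup_{A\in\mathcal A}\mathcal E(A,X,\varepsilon)\ge c\,\varepsilon^\kappa,\qquad\forall\varepsilon>0. \tag{3.5}$$

**Proof.** Divide $[t_0,t_1]$ into equal steps $\delta$, so small that Lemma 3.3(b) holds and $(1+\delta)^\beta\le2$. By Lemma 3.3(a) there is a first grid point $t$ with $q_t\ge\theta_t/2$.

If $t=t_0$, Lemma 3.2 gives $B(A_t,X)\ge ct_0^{-\nu}=cR^{-\gamma}$.

If $t>t_0$, then $q_{t-\delta}<\theta_{t-\delta}/2$. Hence

$$q_t\le\theta_{t-\delta}+\theta_{t_1}\le(1+\delta)^\beta\theta_t+\theta_t\le3\theta_t.$$

Now Lemma 3.2 gives

$$B(A_t,X)\ge c\,t^\beta R^{-\nu-\alpha}\ge c\,t_0^\beta R^{-\nu-\alpha}=c\,R^{-\gamma}.$$

This proves (3.4). By (2.2), the supremum in (3.5) is at least

$$\max\{cR^{-\gamma},\varepsilon R^\beta\}\ge(cR^{-\gamma})^{1-\kappa}(\varepsilon R^\beta)^\kappa=c^{1-\kappa}\varepsilon^\kappa.\qquad\square$$

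**Remark 3.1.** Two variants follow at once.

If the data error and the residual are both measured in $H^{-s}$, $s\ge0$, one replaces $(\alpha,\beta)$ by $(\alpha+s,\beta+s)$.

The Ritz–Galerkin method tests with $X$ instead of $AX$. For exact data it coincides with least squares for $A^{1/2}\in\mathcal A(\alpha/2,\beta/2)$, and its solution operator has norm $S(A^{1/2},X)^2$. So it obeys (3.5) with $\gamma$ replaced by $\nu(2\nu+\alpha)/(2\nu+\beta)$ in $\kappa=\gamma/(\gamma+\beta)$. It therefore also misses the optimal order.

The operator in Theorem 3.1 depends on $X$. This leaves the hope that, for a fixed operator, a good choice of the wavelet level avoids the loss. We now exclude this. Given a generator, let $T_M$ be the least-squares operator for $X_{2^{-M}}$, $M\ge0$.

**Lemma 3.4.** *For every generator there is an $A\in\mathcal A$ such that, for all the spaces $X=X_{2^{-M}}$,*

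$$B(A,X)>\tfrac12\sup_{A'\in\mathcal A}B(A',X),\qquad S(A,X)>\tfrac12\sup_{A'\in\mathcal A}S(A',X). \tag{3.6}$$

**Proof.** The class $\mathcal A$ is complete in the metric $\int|a-a'|\,\mathrm e^{-|\omega|}\,\mathrm d\omega$. By Baire's theorem it suffices to show that, for fixed $M$, condition (3.6) defines an open dense set.

Convergence in this metric implies strong convergence of the operators on $L^2$. With $P$ the $L^2$-projection onto $X$ we have $TA=(PA^2|_X)^{-1}PA^2$, and the inverse has norm at most $R^{2\beta}$. Thus $TA$ depends strongly continuously on $A$. So $B$ and $S$ are suprema of continuous functions of $A$, and the set is open.

For density, let $A\in\mathcal A$ be arbitrary. Choose $A'$ satisfying the first inequality in (3.6) and $A''$ satisfying the second. The corresponding fibre quantities (2.4) exceed the right-hand sides of (3.6) on sets $Z',Z''\subset J$ of positive measure. After passing to subsets, these sets have arbitrarily small positive measure, and $Z'\cup-Z'$ is disjoint from $Z''\cup-Z''$.

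Replace $a$ by $a'$ on $2^M(\pm Z'+\mathbf Z^n)$ and by $a''$ on $2^M(\pm Z''+\mathbf Z^n)$. The new operator lies in $\mathcal A$, satisfies (3.6), and is as close to $A$ as we wish. $\square$

**Theorem 3.2.** *For every generator there are an operator $A\in\mathcal A$ and a constant $c>0$ with the following property. For each $\varepsilon\in(0,1]$ there exist $f$ and $g^\varepsilon$ with $\|f\|_\nu\le1$ and $\|Af-g^\varepsilon\|_0\le\varepsilon$ such that*

$$\inf_{M\ge0}\|f-T_Mg^\varepsilon\|_0\ge c\,\varepsilon^\kappa.$$

*Thus no rule for choosing $M$ improves on $\kappa$, even a rule that knows $A$, $f$ and $g^\varepsilon$.*

**Proof.** Take $A$ from Lemma 3.4. On the Hilbert space $H^\nu\times L^2$ consider the maps

$$L_M(f,z)=f-T_M(Af+\varepsilon z).$$

By (3.4), (3.6) and Lemma 2.1(b),

$$\|L_M\|>\lambda_M:=c\,\max\{2^{-M\gamma},\varepsilon2^{M\beta}\}.$$

Summing two geometric series gives $\Lambda:=\sum_M\lambda_M^{-1}\le C\varepsilon^{-\kappa}$. Since $\|L_M^*\|>\lambda_M$, there are unit vectors $y_M$ with $\|L_My\|_0\ge\lambda_M|\langle y\mid y_M\rangle|$ for all $y$.

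We now use Bang's sign argument [3]. Put $p_M=1/(\Lambda\lambda_M)$, so that $\sum p_M=1$. Choose signs which maximize the norm of $y=\sum\pm p_My_M$; they exist by compactness. Then $\|y\|\le1$. Changing one sign does not increase the norm, which gives $|\langle y\mid y_M\rangle|\ge p_M$.

Hence $\|L_My\|_0\ge1/\Lambda$ for every $M$. Write $y=(f,z)$ and put $g^\varepsilon=Af+\varepsilon z$. $\square$

## 4. GENERATORS THAT ATTAIN THE BOUND

The proof of Theorem 3.1 shows that the loss grows when the crossing occurs late. A good trial space should therefore approximate low frequencies well, but not too well. We express this by adding a lower bound to the usual condition for approximation order $N$ (see [4]).

**Definition 4.1.** Let $0<N\le d$. A generator has *type* $(N,d)$ if for all $\xi\in J$

$$|\Phi_0|\ge c,\qquad\sum_{l\ne0}|\Phi_l|^2\le C|\xi|^{2N}, \tag{4.1}$$

and if for each $l\ne0$

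$$\Phi_l=0\qquad\text{or}\qquad|\Phi_l|\ge c\,|\xi|^N|l|^{-d}. \tag{4.2}$$

We need three families.

(i) Let $n=1$ and $N\in\mathbf N$. The B-spline of order $N$ and the Daubechies scaling function with $N$ vanishing moments have type $(N,N)$. Both satisfy

$$|\hat\varphi(\xi)|\ge\Big|\frac{\sin\pi\xi}{\pi\xi}\Big|^N, \tag{4.3}$$

which gives the lower bounds in (4.1) and (4.2). For the B-spline (4.3) is an equality, and the upper bound follows too.

For the Daubechies function [5] we have $\|\Phi\|=1$ and $|\hat\varphi(\xi)|^2=\prod_{j\ge1}|m_0(2^{-j}\xi)|^2$, where

$$|m_0(\xi)|^2=\cos^{2N}(\pi\xi)\sum_{k<N}\binom{N-1+k}{k}\sin^{2k}(\pi\xi)=1-|m_0(\xi+\tfrac12)|^2.$$

The sum is at least 1, which gives (4.3). Also $1-|m_0(\xi)|^2\le C|\xi|^{2N}$, so $1-|\hat\varphi(\xi)|^2\le C|\xi|^{2N}$. This is the upper bound in (4.1).

(ii) For $n=1$ and any real $N>0$, the function $\hat\varphi(\xi)=(1-|\xi|)_+^N$ defines a generator of type $(N,N)$. Besides $\Phi_0$ it has at most one nonzero entry, equal to $|\xi|^N$.

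(iii) For any $n$ and $0<N\le d$ with $d>n/2$, put $p(\xi)=|\xi|^{-N}w(\xi)^{N-d}$ and

$$\hat\varphi(\xi)=p(\xi)\Big(\sum_lp(\xi+l)^2\Big)^{-1/2},$$

extended continuously to $\mathbf Z^n$. On $J$, the vector $\Phi$ is the normalization of $(|\xi|^Np(\xi+l))_l$. This sequence depends continuously on $\xi$ in $\ell^2$. Its entry at $l=0$ is comparable to 1, and the others are comparable to $|\xi|^N|l|^{-d}$. So $\varphi$ has type $(N,d)$. For $d=N$ it is the orthonormal polyharmonic spline (see [14]).

The error is described by two exponents:

$$\gamma_N=\min\Big\{N,\ \nu-(\beta-\alpha)\frac{\max\{N,\nu\}}{N+\beta}\Big\},\qquad\tau_d=\nu-(\beta-\alpha)\frac{d-\nu}{d+\alpha}. \tag{4.4}$$

**Proposition 4.1.** *For a generator of type $(N,d)$ we have*

$$B(A,X_h)\le C\,(h^{\gamma_N}+h^{\tau_d}),\qquad\forall A\in\mathcal A,\ 0<h\le1.$$

**Proof.** Fix $\xi\in J$ and put

$$K=h^{\alpha-\beta},\qquad x=hw_0=(h^2+|\xi|^2)^{1/2},\qquad x_*=K^{-1/(N+\beta)}. \tag{4.5}$$

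Then $h\le x\le C$ and $h\le x_*\le1$. For $l\ne0$ we have $w_l\asymp|l|/h$ and $a_l\le C(h/|l|)^\alpha$. By (4.1), $D\ge c(h/x)^{2\beta}$. It suffices to bound the quotient in (2.4) for sequences with $y_0=0$ and for $y=\mathbf 1_0$.

*Case 1: $y_0=0$ and $\|(w_l^\nu y_l)_l\|=1$.* Here $\|y\|\le Ch^\nu$. The Cauchy–Schwarz inequality in (2.3) gives

$$\|\Pi y\|\le Ch^\nu\sup_l|l|^{-\nu}a_lD^{-1/2},$$

where $l$ runs through the nonzero indices with $\Phi_l\ne0$. For these indices,

$$|l|^{-\nu}a_lD^{-1/2}\le C\min\big\{x^{-N}|l|^{d-\nu},\ Kx^\beta|l|^{-\alpha-\nu}\big\}. \tag{4.6}$$

The second bound comes from $D\ge c(h/x)^{2\beta}$. If $|\xi|\ge h$, the first comes from $D\ge a_l^2|\Phi_l|^2$ and (4.2). If $|\xi|<h$, the first follows from the second, because then $Kx^\beta\le C$.

Let $\lambda=K^{1/(d+\alpha)}$. For $|l|\ge\lambda$ the second term in (4.6) is at most $C\lambda^{d-\nu}$.

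For $1\le|l|\le\lambda$ we bound the minimum by the geometric mean with weights $\beta/(N+\beta)$ and $N/(N+\beta)$. The variable $x$ cancels, and what remains is monotone in $|l|$. It equals $K^{N/(N+\beta)}$ at $|l|=1$ and $\lambda^{d-\nu}$ at $|l|=\lambda$. Hence

$$\|y-\Pi y\|\le Ch^\nu\big(K^{N/(N+\beta)}+\lambda^{d-\nu}\big)\le C(h^{\gamma_N}+h^{\tau_d}).$$

*Case 2: $y=\mathbf 1_0$.* Put $\Phi'=\Phi-\Phi_0\mathbf 1_0$ and

$$D'=\sum_{l\ne0}a_l^2|\Phi_l|^2\le Ch^{2\alpha}x^{2N}. \tag{4.7}$$

Since $\Pi\Phi=\Phi$ and $\Pi\Phi'=(D'/D)\Phi$, we have

$$\Phi_0\,(I-\Pi)\mathbf 1_0=(D'/D)\Phi-\Phi'.$$

Moreover $D'/D\le\min\{1,CK^2x^{2N+2\beta}\}$. Therefore

$$w_0^{-\nu}\|(I-\Pi)\mathbf 1_0\|\le C\Big(\frac hx\Big)^\nu x^N+C\Big(\frac hx\Big)^\nu\min\Big\{1,\frac x{x_*}\Big\}^{2N+2\beta}.$$

The first term is at most $C(h^N+h^\nu)$. The second is monotone on $[h,x_*]$ and decreasing afterwards. Its values at $h$ and $x_*$ are $Ch^{2N+2\alpha}$ and $Ch^\nu K^{\nu/(N+\beta)}$. All these quantities are at most $Ch^{\gamma_N}$. $\square$

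The choice $N=\nu$ completes the proof of (1.5).

**Theorem 4.1.** *Assume that $n=1$ or $\nu(\nu+\alpha)>\beta(n/2-\nu)$. Then there is a generator such that, for $h\asymp\varepsilon^{1/(\gamma+\beta)}$,*

$$\sup_{A\in\mathcal A}\mathcal E(A,X_h,\varepsilon)\le C\varepsilon^\kappa,\qquad0<\varepsilon\le1.$$

*If $n=1$ and $\nu$ is an integer, one may take the B-spline of order $\nu$ or the Daubechies scaling function with $\nu$ vanishing moments.*

**Proof.** We have $\gamma_\nu=\gamma$, and

$$\tau_d\ge\gamma\iff\beta(d-\nu)\le\nu(\nu+\alpha). \tag{4.8}$$

For $n=1$ use (i) or (ii) with $N=d=\nu$. For $n\ge2$ use (iii) with $N=\nu$ and $d=\nu+\nu(\nu+\alpha)/\beta$, which exceeds $n/2$ by assumption. Proposition 4.1, Lemma 2.1(b) and (2.2) give $\mathcal E\le C(h^\gamma+\varepsilon h^{-\beta})$. $\square$

For $n\ge2$ some restriction on $\nu$ is needed in this theorem. The reason is that paths in $\mathbf R^n$ can avoid the lattice points.

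**Theorem 4.2.** *Let $n\ge2$. For every generator and all sufficiently small $h$,*

$$\sup_{A\in\mathcal A}B(A,X_h)\ge c\,h^{\tau_{n/2}}. \tag{4.9}$$

*If $\nu(\nu+\alpha)\le\beta(n/2-\nu)$, then for every $\tau<\tau_{n/2}$ some generator makes this supremum $O(h^\tau)$.*

*If $\nu<n(\beta-\alpha)/(n+2\beta)$, then for every generator there are $A\in\mathcal A$ and $f\in H^\nu$ with $\sup_M\|T_MAf\|_0=\infty$.*

**Proof.** Let $\lambda=K^{1/(n/2+\alpha)}$ with $K=h^{\alpha-\beta}$. Fix a point $\zeta^0\in(\frac12+\mathbf Z)^n$ with $\hat\varphi(\zeta^0)\ne0$, and put $C_0=\|\Phi(\zeta^0)\|$. There are at least $\lambda^n$ indices $l\in\mathbf Z^n\cap[0,\lambda]^n$. So one of them satisfies $|\hat\varphi(\zeta^0+l)|\le C_0\lambda^{-n/2}$.

Join $\zeta^0$ to $\zeta^0+l$ by changing one coordinate at a time. Since $n\ge2$, this path keeps a distance of at least $1/2$ from $\mathbf Z^n$. For small $h$ it contains a point where $|\hat\varphi|=C_0\lambda^{-n/2}$. Near that point choose a small ball $Z$ such that no two points of $Z\cup-Z$ are congruent modulo $\mathbf Z^n$, and

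$$|\hat\varphi(\zeta)|\asymp\lambda^{-n/2},\qquad|\zeta|\le C\lambda,\qquad\operatorname{dist}(\zeta,\mathbf Z^n)\ge\tfrac14,\qquad\forall\zeta\in Z.$$

Let $a=c_1h^\beta\lambda^{n/2}=c_1(h/\lambda)^\alpha$ on $\pm Z/h$, and let $a=w^{-\beta}$ elsewhere. On $\pm Z/h$ we have $1/(4h)\le w\le C\lambda/h$. So (1.3) holds for a small fixed $c_1$ and all small $h$.

Consider a fibre with $\xi+j\in Z$. All its weights satisfy $w_l\ge1/(4h)$, so $D\le Ch^{2\beta}$. By (2.3),

$$\|\Pi\mathbf 1_j\|=a_j^2\,|\Phi_j|\,\|\Phi\|/D\ge c\lambda^{n/2}.$$

Since $w_j\le C\lambda/h$ and $\lambda\to\infty$ as $h\to0$, this gives $B(\xi)\ge ch^\nu\lambda^{n/2-\nu}=ch^{\tau_{n/2}}$. These fibres have positive measure, so (4.9) holds.

The second claim follows from Proposition 4.1 and (4.8), using (iii) with $N=\nu$ and $d$ slightly larger than $n/2$.

The last hypothesis is equivalent to $\tau_{n/2}<0$. The operator of Lemma 3.4 then has $B(A,X_{2^{-M}})\to\infty$, and the uniform boundedness principle provides $f$. $\square$

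For $n\ge2$ and $\nu(\nu+\alpha)\le\beta(n/2-\nu)$ we have thus found the best exponent only among spaces with one generator. For general localized spaces in this range we have the lower bound of Theorem 3.1, and we do not know whether it is sharp.

## 5. EXAMPLES

Let $n=1$. The operator $A^\circ$ of [6, Remark 3.1], normalized to lie in $\mathcal A$, has the symbol

$$a(\omega)=\begin{cases}w(\omega)^{-\alpha},&|\omega|\in[2k,2k+1)\\ w(\omega)^{-\beta},&|\omega|\in[2k+1,2k+2)\end{cases}\qquad k=0,1,2,\dots$$

We call frequencies of the first kind *strong* and those of the second kind *weak*. The optimal order for $A^\circ$ is again $\varepsilon^{\nu/(\nu+\beta)}$, as one sees from functions with spectrum in a weak interval near $\varepsilon^{-1/(\nu+\beta)}$. Put

$$\sigma_N=\frac{N(\beta-\alpha)}{N+\beta},\qquad\beta_N=\beta\,\frac{N+\alpha}{N+\beta}.$$

With this notation (4.4) becomes

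$$\gamma_N=\min\{N,\ \nu-\sigma_N,\ \nu\beta_N/\beta\}. \tag{5.1}$$

**Theorem 5.1.** *Let $\varphi$ be the Daubechies scaling function with $N\ge1$ vanishing moments or the B-spline of order $N$. Let $h=2^{-M}$.*

*(a) If $\nu<\sigma_N$, there is an $f\in H^\nu$ with $\sup_M\|T_MA^\circ f\|_0=\infty$.*

*(b) If $\nu\ge\sigma_N$, then*

$$B(A^\circ,X_h)\asymp\sup_{A\in\mathcal A}B(A,X_h)\asymp h^{\gamma_N},\qquad S(A^\circ,X_h)\asymp h^{-\beta_N},$$

*and for $0<\varepsilon\le1$*

$$\inf_{M\ge0}\mathcal E(A^\circ,X_{2^{-M}},\varepsilon)\asymp\varepsilon^{\gamma_N/(\gamma_N+\beta_N)}.$$

*This is the optimal order if and only if*

$$N\le\nu\le N\,\frac{N+\beta}{N+\alpha}. \tag{5.2}$$

**Proof.** We use the notation (4.5). By symmetry it suffices to consider $0<\xi\le1/2$. By (4.1) and (4.3), $|\Phi_{-1}|\asymp\xi^N$.

For $\xi\in[h/4,h/2]$ we have $w_0\le2$, and the distance from $\mathbf 1_0$ to the line spanned by $\Phi$ is $\|\Phi'\|/\|\Phi\|\ge ch^N$. Hence

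$$B(A^\circ,X_h)\ge ch^N \tag{5.3}$$

for every $h$. Also $S\ge1$. Finitely many levels therefore affect only the constants, and we may assume that $M$ is large.

Since $|\omega_{-1}|=2^M-\omega_0$, exactly one of $\omega_0$ and $\omega_{-1}$ is strong for almost every $\xi$. In either case

$$D\ge c\big((h/x)^{2\beta}+h^{2\alpha}\xi^{2N}\big).$$

Note that $(h/x_*)^\beta=h^\alpha x_*^N=h^{\beta_N}$. Using the first term for $\xi\le x_*$ and the second for $\xi\ge x_*$, we get $D\ge ch^{2\beta_N}$. Thus $S\le Ch^{-\beta_N}$.

For large $M$ we have $x_*\le1/4$ and $x_*/h\ge2$. So $\omega_0$ is weak on a subset of $[x_*,2x_*]$ of positive measure. On this set

$$a_0|\Phi_0|\asymp a_{-1}|\Phi_{-1}|\asymp h^{\beta_N},$$

and (4.7) gives $D\asymp D'\asymp h^{2\beta_N}$. Hence $S\ge ch^{-\beta_N}$.

On the same set, the entries at $l=0$ of $(I-\Pi)\mathbf 1_0$ and $(I-\Pi)\mathbf 1_{-1}$ have the moduli

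$$\frac{D'}D\ge c\qquad\text{and}\qquad\frac{a_{-1}^2|\Phi_{-1}||\Phi_0|}D\ge cx_*^{-N}.$$

Dividing by $w_0^\nu$ and $w_{-1}^\nu$, respectively, yields

$$B(A^\circ,X_h)\ge c\max\{(h/x_*)^\nu,\ h^\nu x_*^{-N}\}=c\max\{h^{\nu\beta_N/\beta},\ h^{\nu-\sigma_N}\}.$$

Together with (5.3) this gives $B(A^\circ,X_h)\ge ch^{\gamma_N}$. Part (a) now follows from the uniform boundedness principle.

If $\nu\ge\sigma_N$, then $(N-\nu)/(N+\alpha)\le N/(N+\beta)$, so $\tau_N\ge\gamma_N$. Proposition 4.1 gives the matching upper bound for the whole class. The rate in $\varepsilon$ follows from (2.2). It is optimal exactly when $\gamma_N=\nu\beta_N/\beta$, and by (5.1) this is condition (5.2). $\square$

The optimality theorem of [6] assumes $\varphi\in H^r$ and $\nu<r$. By (4.3) this forces $\nu<N$. So throughout that range of $\nu$, least squares with Daubechies wavelets misses the optimal order for $A^\circ$. The two-sided hypothesis of that theorem cannot be replaced by a bound on the smoothing potential.

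For the whole class $\mathcal A$ and $\nu\ge\sigma_N$, Theorem 5.1 and (2.2) give the exact exponent $\gamma_N/(\gamma_N+\beta)$. By (5.1), $\gamma_N<\gamma$ unless $N=\nu$. Once $N\ge\nu$, each further vanishing moment lowers $\gamma_N$.

The table shows the exponents of $\varepsilon$ for $\alpha=1$ and $\beta=\nu=2$. Here the optimal exponent is $1/2$ and $\kappa=3/7$.

| Vanishing moments $N$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Class $\mathcal A$ | 1/3 | 3/7 | 7/17 | 7/19 |
| Operator $A^\circ$ | 3/7 | 1/2 | 7/15 | 7/18 |

**Remark 5.1.** Other test functions avoid the barrier. Let $\varphi\in H^r$ be a Daubechies scaling function with $r>\max\{\nu,\beta\}$, and let $P_h$ be the $L^2$-projection onto $X_h$. Testing (1.1) with $A^{-1}X_h$, as in the wavelet-vaguelette method [6, 7], gives the approximation $P_hA^{-1}g^\varepsilon$. This is a dual least-squares method (see [9]).

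The standard estimates $\|f-P_hf\|_0\le Ch^\nu\|f\|_\nu$ and $\|P_hf\|_\beta\le Ch^{-\beta}\|f\|_0$ (see [6, Section 2]) bound its error by $C(h^\nu+\varepsilon h^{-\beta})$ for all $A\in\mathcal A$. For this method the smoothing potential alone determines the guaranteed rate, as stated in [6]. For least squares on localized spaces the smoothing order enters as well, through (1.4).
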